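# Stable Scanning and Scheduling of Cloud Workloads under Unknown and Adversarial Arrivals

Claude

*Autonomous unpublished manuscript*

## Abstract

A cloud that receives malicious jobs must divide its resources between scanning jobs and running them. Abdulazeez, Garncarek, Kowalski and Wong gave a stable scheduler for i.i.d. arrivals with known rates strictly inside a capacity region, and asked about adversarial arrivals. We give one centralized, non-preemptive algorithm that knows nothing about the traffic. It is stable on every arrival pattern that some algorithm can keep stable while leaving a positive fraction of the time idle. Patterns may be stochastic, adaptively adversarial or mixed. They must be closed under conditioning on the past, and the arrivals per slot must be dominated by a variable of finite variance. The algorithm samples from a list of scanning rules, and its queue bound is finite but may be very large.

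A lightweight list suffices if, in hindsight, the traffic can be served at load $1-\varepsilon$ by scanning decisions that change at a normalized average rate $\rho\le\varepsilon^2/24$. If some jobs are longer than a scan, $\varepsilon$ is small and large bursts are allowed, then no algorithm tolerates $\rho=1000\varepsilon^2$. Already on one server, algorithms that choose on arrival which jobs to scan fail against an adaptive attacker at $\rho=O(\varepsilon^2/\log(1/\varepsilon))$.

## 1 Introduction

Infrastructure clouds serve requests for virtual machines (VMs) on a shared set of servers. Some requests are faulty or malicious, and running them wastes resources. A scan exposes such a request, but it also occupies a VM. Scanning too much and scanning too little can both make the queues grow without bound.

Abdulazeez, Garncarek, Kowalski and Wong [1] modeled this trade-off and proposed RobustMaxWork. It marks each arriving job for scanning with a fixed probability, computed from the arrival rates, and schedules jobs preemptively. Their main theorem states that it is stable whenever a stable algorithm exists. The analysis covers i.i.d. arrivals of finite variance and known rates, with expected work strictly inside the capacity region, and compares against fixed scanning probabilities.

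An attacker need not announce its rates or keep them constant, and it may react to the scheduler. Adversarial arrivals of malicious jobs are posed as an open problem in [1]. We extend the theorem to unknown stochastic and adversarial patterns, and to comparison against all algorithms. We then determine, up to absolute constants, how quickly an attack may change.

Section 2 gives the model. Sections 3 and 4 present and analyze the algorithm. Section 5 studies the capacity region, Section 6 treats decisions made on arrival, and Section 7 concludes.

### 1.1 Related Work

The model of [1] builds on MaxWeight scheduling [3] and its cloud version [4]. Decentralized variants for heterogeneous clouds were evaluated in [2]. Non-preemptive VM scheduling [5] and adversarial arrivals [6] have been studied without hidden labels. Hidden labels appear in information processing systems [7] and in scheduling with testing [8].

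The closest stability result we know for adversarial traffic with partial feedback is due to Huang, Golubchik and Huang [9]. They consider one server with unknown service rates and an oblivious adversary. They bound the time-averaged queue when a stabilizing reference policy has total variation $O(T^{1-\delta})$ over $T$ slots. In the scanning model we allow linear variation and an adaptive adversary, and we bound the expected queue at every time.

Deciding whether to scan is an instance of apple tasting [10], since only one of the two actions gives feedback. The standard algorithm for a changing comparator, EXP3.S [11], loses a logarithmic factor. Zhang [12] adapts to an unknown number of changes against an oblivious adversary, up to logarithmic factors. Our scanning rule combines the exponential update of [11] with the random probes of Cesa-Bianchi et al. [13], who compete with a fixed action. The probes and the geometric bound on missed probes are their ideas. We let a successful probe reset the exponential weight, which removes the logarithm for changing comparators when the labels are fixed in advance.

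We also borrow adaptive batching [14], random delays [15], competition with growing families of finite rules [16], and the comparison of regret with information gain [17].

### 1.2 Our Contributions

- We give an algorithm, BatchScan, that is stable on every pattern of Section 2 on which some algorithm is stable with positive slack (Theorem 1). The other algorithm may know the pattern and may preempt jobs. BatchScan does neither.
- We define the load of a pattern. BatchScan is stable below load 1, and no algorithm is stable above it (Theorems 1 and 2). Even for i.i.d. arrivals, this region can be strictly larger than that of [1].
- We give a lightweight rule for traffic that has load $r$ in hindsight under decisions changing at rate $\rho$. It achieves load at most $r+\sqrt{24r\rho}$ (Theorem 3). This answers the question of [1] for attackers with a bounded rate and bounded bursts (Corollary 1).
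- We show that the largest tolerable $\rho$ at load $1-\varepsilon$ is $\Theta(\varepsilon^2)$, with absolute constants. This holds for small $\varepsilon$ and arbitrary burst allowance in every system with a job length of at least 2 (Theorems 3 and 4).
- We show that, on one server, deciding on arrival loses a factor of order at least $\log(1/\varepsilon)$ in this rate (Theorem 5).

## 2 Model

**Servers.** Time is divided into slots, and there are $J$ types of VMs. A configuration $N\in\mathbb N^J$ is feasible if the cloud can host $N_j$ machines of type $j$ simultaneously, for all $j$. The set $\mathcal S$ of feasible configurations is finite, is downward closed and contains the unit vectors $e_j$. For $x\in\mathbb R_+^J$ let
$$\|x\|=\min\Big\{\sum_{N\in\mathcal S}\tau_N:\ \tau\ge0,\ \sum_N\tau_NN\ge x\Big\}.$$
This function is monotone, subadditive, positively homogeneous and at most $\sum_jx_j$. We have $\|x\|\le1$ exactly when $x\in co(\mathcal S)$. Performing work $x$ takes at least $\|x\|$ busy slots.

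**Jobs.** A job has a type and one of the integer lengths $L_1,\dots,L_I$, the largest of which is $L$. Type and length are visible and form the job's *class*. Its *label*, genuine or malicious, is hidden and is fixed on arrival. The jobs of one slot arrive as an ordered list.

**Scanning.** A scan takes one slot on a VM of the job's type and reveals the label. Running a job reveals nothing. A job leaves when it has been run completely or has been found malicious. The system starts empty, and $Q(t)$ is the total remaining length of its jobs after slot $t$.

The *work* of a job is its full length unless it is found malicious, plus 1 if it is scanned. For any algorithm, let $Y(t)$ be the work, by type, of the jobs that have arrived by time $t$, given the scans made by then. Let $B(t)$ be the number of busy slots. Every unit of $Y(t)$ has been performed or is counted in $Q(t)$, so
$$\|Y(t)\|\le B(t)+Q(t).\tag{1}$$

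**Arrival patterns.** A *pattern* is a nonempty set $\mathcal C$ of probability laws of labeled arrival sequences with two properties.

1. For every law in $\mathcal C$, the conditional law of the future given the first $t$ slots almost surely belongs to $\mathcal C$.
2. Under every law in $\mathcal C$, the number of jobs in the first slot is stochastically dominated by a fixed variable $A$ with $EA^2<\infty$.

One example is a single i.i.d. law of finite variance. Another is the set of all laws supported on a shift-invariant family of sequences with bounded arrivals per slot.

A *source* generates arrivals. It sees the whole history, including the algorithm's past actions and coins. It *follows* $\mathcal C$ if, given the history before any slot, the law of the remaining arrivals almost surely belongs to $\mathcal C$. By property 1, every law in $\mathcal C$ is such a source.

**Stability.** An algorithm is *stable* on $\mathcal C$ if $\sup_tEQ(t)$ is bounded uniformly over the sources following $\mathcal C$. It has *slack* $\varepsilon$ if, in addition, $EB(t)\le(1-\varepsilon)t+O(1)$ uniformly over these sources.

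**Scanning rules and load.** A *rule* $\pi$ with block length $M$ sees the visible data of the jobs arriving in $M$ consecutive slots. It scans some of these jobs one after another, each at most once, using coins and earlier results. All jobs not found malicious are then run. Let $W_\pi(b)$ be the expected work vector of $\pi$ on a labeled block $b$. Taking $b$ to be the first $M$ slots, define
$$\operatorname{load}(\mathcal C)=\inf_{M,\pi}\ \sup_{P\in\mathcal C}\ \frac{E_P\|W_\pi(b)\|}{M}.$$

## 3 Main Algorithm

BatchScan uses a fixed infinite list of *entries* $e=(\pi,M,n)$. Each consists of a rule, its block length and a cap $n$ on the number of jobs in a block. The first entry scans nothing and has $M=n=1$.

The *complete list* contains every entry whose rule, on blocks of at most $n$ jobs, is a table of rational probabilities. The *lightweight list* uses only the rules ProbeScan$(\eta)$ of Section 5.2, with all rational $\eta>0$ and all $M,n$.

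Time is divided into *epochs*, each at least one slot long. The first epoch is slot 1. Every later epoch serves exactly the jobs that arrived during the previous epoch $U$. These jobs form its *batch*. Put
$$T=|U|,\qquad k=\lceil T^{0.1}\rceil,\qquad g=\lceil T^{0.3}\rceil,\qquad h=\lceil T^{0.5}\rceil .$$

An entry is *eligible* if its position in the list, its block length and its cap are all at most $k$. Its blocks are the intervals $((i-1)M,iM]$. A block is *regular* if it lies in $U$ and has at most $n$ jobs. Jobs of the batch outside regular blocks are *irregular*. The cost of the entry is
$$F_e(U)=\Big\|\sum_{b\text{ regular}}W_\pi(b)\Big\|+L\cdot\#\{\text{irregular jobs}\}.$$

**Algorithm 1: one epoch of BatchScan.**

1. *Test.* For every eligible entry that has regular blocks, sample $h$ of them uniformly with replacement. Scan all their jobs one at a time, and simulate the rule on each sample with fresh coins. Estimate $\sum_bW_\pi(b)$ by the sample mean times the number of regular blocks. Choose an eligible entry $(\pi,M,n)$ of smallest estimated cost.
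2. *Pipeline.* Give each regular block an independent uniform delay in $\{1,\dots,g\}$. For $i\le n$, stage $i$ of a block is its $i$-th scan under $\pi$, if there is one. Stage $n+1$ runs the jobs that $\pi$ has not found malicious. In step $s=2,\dots,g+n+1$, each block executes the stage numbered $s$ minus its delay, if that stage exists. The tasks of a step are scheduled by Lemma 2.
3. *Finish.* Run the irregular jobs one at a time.

Parts 2 and 3 use fresh coins and ignore the test results. If a task concerns a job that the test already removed, its VM idles for the duration of the task, and the known label is used.

All labels in a batch are fixed before any coin for that batch is tossed. Within an epoch, even an adaptive source is therefore oblivious.

## 4 Analysis

**Theorem 1.** *BatchScan with the complete list is stable on every pattern $\mathcal C$ with $\operatorname{load}(\mathcal C)<1$. In particular, it is stable on every pattern on which some algorithm is stable with positive slack.*

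For an entry $(\pi,M,n)$, let $X(b)=\|W_\pi(b)\|$ if $b$ has at most $n$ jobs. Otherwise let $X(b)$ be $L$ times the number of jobs in $b$. Call the entry *sufficient* for $\mathcal C$ if $\sup_{P\in\mathcal C}E_PX(b)<M$.

**Lemma 1.** *BatchScan is stable on $\mathcal C$ whenever its list contains a sufficient entry.*

We first prove three auxiliary lemmas.

**Lemma 2.** *A known set of tasks on distinct jobs, each of length at most $L$ and with total work $x$, can be executed without preemption in at most $\|x\|+JL$ slots.*

*Proof.* Take a basic optimal solution $\tau$ of the program defining $\|x\|$. It uses at most $J$ configurations. Hold each such $N$ for $\lceil\tau_N\rceil+L-1$ slots. During the first $\lceil\tau_N\rceil$ of them, every free VM starts a waiting task of its type. All started tasks finish in time. If a type-$j$ task were never started, the started type-$j$ tasks would already have total length at least $\sum_N\tau_NN_j\ge x_j$, a contradiction. ∎

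**Lemma 3.** *There is a constant $C=C(J,L)$ such that, given the history at its start, the epoch following $U$*

1. *always lasts at most $C(T+\#\{\text{jobs in the batch}\})$ slots;*
2. *lasts at most $\min_{e\text{ eligible}}F_e(U)+CT^{0.95}$ slots with probability at least $1-CT^{-4}$.*

*Proof.* The test takes at most $k^2h=O(T^{0.7})$ slots. The pipeline has at most $g+k$ steps, and its total work is at most $L+1$ per job. With Lemma 2, this gives part 1.

Each coordinate of a test sample lies in $[0,(L+1)k]$. By Hoeffding's inequality, its sample mean errs by more than $(L+1)kT^{-0.2}$ with probability at most $2\exp(-2T^{0.1})$. There are at most $T$ regular blocks. Outside these events, every cost is therefore estimated within $O(T^{0.9})$, and the chosen entry has cost within $O(T^{0.9})$ of the minimum.

Condition on the test. Let $w=\sum_bW_\pi(b)$ for the chosen entry, and let $y_s$ be the work in step $s$. Each stage of a block falls in step $s$ with probability at most $1/g$, independently of the coins of $\pi$. Hence $Ey_s\le w/g$.

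Each coordinate of $y_s$ is a sum of at most $T$ independent variables in $[0,kL]$, one per block. It exceeds its mean by $kLT^{0.55}$ with probability at most $\exp(-2T^{0.1})$. Outside these events, the pipeline takes at most
$$(g+k)\big(\|w\|/g+JkLT^{0.55}+JL\big)\le\|w\|+O(T^{0.95})$$
slots, because $\|w\|\le(L+1)kT$. Each irregular job takes at most $L$ slots. A union bound over the $O(J(g+k))$ exceptional events proves part 2. ∎

The next lemma is a form of the Hoffmann-Jørgensen inequality [18].

**Lemma 4.** *Let $\xi_1,\dots,\xi_m$ be martingale differences with conditional variances at most $v$. The probability that some sum of consecutive terms exceeds $6x$ in absolute value is at most*
$$\sum_i\Pr(|\xi_i|>x)+(mv/x^2)^2 .$$

*Proof.* Suppose that all $|\xi_i|\le x$ and that such a sum exists. Then some partial sum exceeds $3x$ in absolute value. The first partial sum to exceed $x$ in absolute value is at most $2x$ in absolute value, so the martingale later moves by more than $x$ again. By Kolmogorov's maximal inequality, the first movement has probability at most $mv/x^2$. Conditionally on the history at its end, so does the second. ∎

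*Proof of Lemma 1.* Fix a sufficient entry $e$ with $\sup_PE_PX(b)\le(1-\varepsilon)M$, where $0<\varepsilon<1$. Put
$$\mu=EA,\qquad\theta=\varepsilon/4,\qquad C_1=\max\{1+4L,\ C(2+\mu)\},\qquad\gamma=\theta^2/(2C_1).$$
Fix a source and a time $t$. No constant below depends on either.

For a power of two $V$, the *window* consists of the slots in $(t-V,t]$. Call $V$ *calm* if the following hold.

- (a) Every interval $U$ in the window receives at most $\mu|U|+\gamma V$ jobs.
- (b) Every interval $U$ in the window satisfies $\sum_{b\subseteq U}X(b)\le(1-\varepsilon)|U|+\gamma V$.
- (c) For every epoch $U$ in the window with $|U|\ge\gamma V$, the next epoch meets the bound in part 2 of Lemma 3.

Apply Lemma 4 with $x=\gamma V/6$ to the arrival counts and to the values $X(b)$, each centered at its conditional mean. These means are at most $\mu$ and $(1-\varepsilon)M$, respectively. Since $X(b)$ is at most $L+1$ times the number of jobs in $b$, the conditional variances are bounded, and
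$$\Pr(X(b)>x)\le M\Pr\big(A>x/((L+1)M)\big).$$
Condition (c) fails with probability at most $VC(\gamma V)^{-4}$. Thus there are constants $c,C_2>0$ and a power of two $V_0$ such that, for $V\ge V_0$,
$$\Pr(V\text{ is not calm})\le C_2\big(V\Pr(A>cV)+V^{-2}\big).$$
Enlarge $V_0$ so that $V_0\ge1/\theta$ and $\gamma V_0\ge\mu M$. Enlarge it further so that, for all $T\ge\gamma V_0$, the entry $e$ is eligible and $CT^{0.95}\le\varepsilon T/2$.

Let $V^*\ge V_0$ be the least power of two such that all $V\ge V^*$ are calm. Summing over powers of two,
$$EV^*\le V_0+2C_2\sum_V\big(V^2\Pr(A>cV)+V^{-1}\big).\tag{2}$$
This is a finite constant because $EA^2<\infty$.

Let $t$ lie in epoch $m\ge2$; the case $t=1$ is trivial. Let $T_i$ be the length of epoch $i$, and let $V_i$ be the number of slots from its start through $t$. We claim that $V_{m-1}\le V^*$.

Suppose not. For each $i<m$, the power of two $V\in[V_i,2V_i)$ is then calm, and its window contains epoch $i$. If $T_i\ge\gamma V$, apply (c). Bound the complete blocks by (b) and the at most two partial blocks by (a). This gives
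$$T_{i+1}\le(1-\varepsilon)T_i+\gamma V+2L(\mu M+\gamma V)+\varepsilon T_i/2 .$$
If $T_i<\gamma V$, then (a) and part 1 of Lemma 3 give $T_{i+1}\le C(2+\mu)\gamma V$. In both cases,
$$T_{i+1}\le(1-2\theta)T_i+\theta^2V_i.\tag{3}$$

We have $T_m\ge V_m\ge\theta V_m$. If $T_{i+1}\ge\theta V_{i+1}=\theta(V_i-T_i)$, then (3) rearranges to $T_i\ge\theta V_i$. Backward induction yields $1=T_1\ge\theta V_1>\theta V^*\ge1$. This contradiction proves the claim.

Every job present after slot $t$ arrived in epoch $m-1$ or $m$. By the claim and (a), $Q(t)\le L(\mu+\gamma)V^*$. Now apply (2). ∎

*Proof of Theorem 1.* Choose $\pi$ and $M$ with $\sup_PE_P\|W_\pi(b)\|<M$. The number $Z$ of jobs in a block satisfies
$$E[Z\mathbf 1_{Z>n}]\le EZ^2/n\le M^2EA^2/n .$$
Hence $(\pi,M,n)$ is sufficient for large $n$.

There are finitely many labeled blocks with at most $n$ jobs. On them, $\pi$ is described by a finite table giving the distribution of its next action for each visible block and scan history. The vectors $W_\pi(b)$ are continuous in this table. A close rational table therefore gives a sufficient entry of the complete list, and Lemma 1 applies.

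The second assertion follows from Theorem 2, which is proved independently below. ∎

## 5 Determining the capacity region and the scanning rule

### 5.1 Feasible capacity region

**Theorem 2.** *If some algorithm is stable on $\mathcal C$, then $\operatorname{load}(\mathcal C)\le1$. If it has slack $\varepsilon$, then $\operatorname{load}(\mathcal C)\le1-\varepsilon$.*

*Proof.* Let $\pi$ simulate the first $M$ slots of the algorithm on its block and make the same scans, answering repeated scans from memory. This is a rule, because running jobs reveals nothing. Its work is $Y(M)$. By convexity and (1), every $P\in\mathcal C$ satisfies
$$E_P\|W_\pi(b)\|\le E_PB(M)+E_PQ(M).$$
Divide by $M$ and let $M\to\infty$. ∎

Fixed scanning probabilities need not attain this region, even for i.i.d. arrivals. Take one server that holds one job at a time, and let all lengths be 2. In each slot, a genuine job and a malicious job arrive independently with probability $p=0.255$ each. If both arrive, their order is random.

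Under any fixed scanning probability, the expected work per job is 2. RobustMaxWork thus faces load $4p=1.02$ and is unstable.

Consider instead the following rule. Run lone jobs unscanned. In a pair, scan the first job, and scan the second only if the first was genuine. A pair costs 3.5 on average, so the load is at most $4p-p^2/2<0.99$. Hence BatchScan with the complete list is stable. In particular, the optimality claim of [1] must be read as a comparison with fixed scanning probabilities.

### 5.2 A lightweight scanning rule

A *plan* $\alpha$ assigns to every job a bit saying whether to scan it. It may be chosen in hindsight, with knowledge of all labels. A *change* is a job whose bit differs from that of the preceding job of its class. For an interval $U$, let $R_\alpha(U)$ be the plan's work vector on the jobs arriving in $U$. Let $S_\alpha(U)$ count their changes by type.

A pattern is *$(r,\rho)$-bounded* if, uniformly over its laws, plans for the first $M$ slots can be chosen so that
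$$E\|R_\alpha([1,M])\|\le rM+o(M),\qquad E\|S_\alpha([1,M])\|\le\rho M+o(M).$$

The main example is $\mathcal A(\varepsilon,\rho,\sigma)$, for $0<\varepsilon<1$. It consists of all laws supported on sequences that have a plan with
$$\|R_\alpha(U)\|\le(1-\varepsilon)|U|+\sigma,\qquad\|S_\alpha(U)\|\le\rho|U|+\sigma\qquad\text{for all intervals }U.$$
These sequences form a shift-invariant family with bounded arrivals per slot. So $\mathcal A(\varepsilon,\rho,\sigma)$ is a pattern, and it is $(1-\varepsilon,\rho)$-bounded. No minimum time between changes is required.

**Theorem 3.** *An $(r,\rho)$-bounded pattern has load at most $r+\sqrt{24r\rho}$. If this number is less than 1, BatchScan with the lightweight list is stable on the pattern. In particular, it is stable on $\mathcal A(\varepsilon,\rho,\sigma)$ for every $\sigma$ and every $\rho\le\varepsilon^2/24$.*

The rule ProbeScan$(\eta)$ treats each class separately, in order of arrival. Let the class have length $\ell$, and put $p=\eta(\ell-1)$. Scanning job $i$ changes its work by $d_i$, where $d_i=1$ for a genuine job and $d_i=1-\ell$ for a malicious one. If $p=0$, the rule scans nothing. If $p\ge1$, it scans everything. Otherwise it proceeds as follows.

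**Algorithm 2: ProbeScan$(\eta)$ on one class.** Start with weight $y=1$ and balance $z=0$. A *probe* is in progress when $z<0$. When none is in progress, a new probe starts at the current job $i$ with probability $p$.

- If job $i$ belongs to a probe, scan it and set $z\leftarrow z+d_i$. If now $z\ge0$, the probe *fails*; set $z\leftarrow0$. If $z\le-1/\eta$, the probe *succeeds*; set $z\leftarrow0$ and $y\leftarrow1$.
- Otherwise make an *ordinary step*. Put $q=\min\{1,y+p\}$. With probability $q$, scan the job and set $y\leftarrow\min\{1,ye^{-\eta d_i/q}\}$.

**Lemma 5.** *Fix a labeled sequence of jobs of one class, whose genuine jobs have total length $G$. For every plan with $S$ changes, the expected work of ProbeScan$(\eta)$ exceeds the plan's work by at most*
$$2\eta G+(3S+4)/\eta .$$

*Proof.* If $p=0$, scanning never helps. If $p\ge1$, scanning everything loses at most 1 per genuine job, and hence at most $G/\ell\le\eta G$. So assume $0<p<1$. Let $s_i$ indicate that job $i$ is scanned, and let $\chi_i$ indicate that it is genuine. The excess over the plan is $\sum_i(s_i-\alpha_i)d_i$.

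*One-step bounds.* Put $\Phi_0(y)=y$ and $\Phi_1(y)=y-1-\ln y$, and write $\Delta$ for the change caused by job $i$. We claim that an ordinary step satisfies, for $u\in\{0,1\}$,
$$E\big[(s_i-u)d_i+\Delta\Phi_u/\eta\big]\le\eta\ell\chi_i.\tag{4}$$

Truncating the weight at 1 does not increase either $\Phi_u$. The number $v=\eta d_i/q$ is at least $-1$, so $e^{-v}\le1-v+v^2$. A scan therefore gives $\Delta\Phi_u\le(u-y)v+yv^2$. Since $y\le q$, the left side of (4) is at most
$$(q-y)d_i+\eta d_i^2 .$$
For a genuine job, this is at most $p+\eta=\eta\ell$. For a malicious job with $q=y+p$, it is zero.

The remaining case is a malicious job with $q=1$ and $y\ge1-p$. Here the weight rises by at most $p$. So $d_i+\Delta\Phi_0/\eta\le0$ and $\Delta\Phi_1\le0$, which completes the proof of (4).

Now put $\Psi=y/\eta-z\in[0,2/\eta]$. The balance is an integer and rises by at most 1 per job. A probe thus fails at balance exactly 0, unless its first job is genuine. On a success, the accumulated gain of at least $1/\eta$ pays for resetting $y$. Hence each job in a probe has $d_i+\Delta\Psi\le0$, except a genuine first job, for which this quantity is 1.

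A probe starts with probability $p\le\eta\ell$. Probes scan all their jobs and never increase $\Phi_1$. Combining these facts with (4), conditionally on the coins tossed before job $i$,
$$E[s_id_i+\Delta\Psi]\le2\eta\ell\chi_i,\tag{5}$$
$$E[(s_i-1)d_i+\Delta\Phi_1/\eta]\le\eta\ell\chi_i.\tag{6}$$

Divide the jobs into maximal stretches on which the plan is constant. Consider a stretch $[a,b]$ of genuine length $G'$. If the plan does not scan there, (5) bounds the expected excess by $2\eta G'+2/\eta$. We show that if the plan scans there, the bound is $2\eta G'+4/\eta$.

*Good jobs.* Put $f(i)=d_1+\dots+d_i$. Call job $j$ *good* if a probe started at $j$ would succeed. This depends only on the fixed labels.

Any probe that contains a good job $j$ succeeds. Indeed, its balance before $j$ is at most 0. From $j$ on, its balance is therefore at most that of a probe started at $j$.

We also have, for every $i\ge a$,
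$$f(a-1)-f(i)\le1/\eta+(\ell-1)\cdot\#\{\text{good jobs in }[a,i]\}.\tag{7}$$
To see this, let $m(j)=\max_{j\le j'\le i}f(j')$. It decreases from $m(a-1)\ge f(a-1)$ to $m(i)=f(i)$, in steps of size at most $\ell-1$. If $m(j-1)>m(j)$, then $f(j-1)=m(j-1)$ and $f$ stays below this value on $[j,i]$. If in addition $m(j-1)\ge f(i)+1/\eta$, then $j$ is good. Thus every decrease that begins at height at least $f(i)+1/\eta$ occurs at a good job. This proves (7).

*A stretch on which the plan scans.* Let $\nu$ be the first good job of $[a,b]$ that belongs to a probe, or $\nu=b$ if there is none. Given the past, each good job belongs to a probe with probability at least $p$. The expected number of good jobs in $[a,\nu]$ is therefore at most $1/p$. By (7),
$$E\Big[-\sum_{i=a}^\nu d_i\Big]\le\frac1\eta+\frac{\ell-1}{p}=\frac2\eta .$$
The event $\{i\le\nu\}$ is determined before job $i$. Summing (5) up to $\nu$ and adding the last inequality gives
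$$E\sum_{i=a}^\nu(s_i-1)d_i\le\frac4\eta+2\eta\ell\,E\sum_{i=a}^\nu\chi_i .$$

If $\nu<b$, the probe containing $\nu$ scans every job until it succeeds, so these jobs add no excess. It then leaves $\Phi_1(y)=0$. Since $\Phi_1\ge0$, summing (6) over the rest of the stretch charges at most $\eta\ell$ per remaining genuine job. This proves the bound $2\eta G'+4/\eta$.

There are $S+1$ stretches, and the plan scans on at most $(S+2)/2$ of them. Adding their bounds proves the lemma. ∎

*Proof of Theorem 3.* Apply Lemma 5 to every class in a block $b$ of $M$ slots. Every plan runs all genuine jobs, so their total length by type is at most $R_\alpha(b)$. Hence, for $\pi=$ ProbeScan$(\eta)$ and all plans simultaneously,
$$\|W_\pi(b)\|\le(1+2\eta)\|R_\alpha(b)\|+3\|S_\alpha(b)\|/\eta+4IJ/\eta .$$
Take expectations, divide by $M$ and let $M\to\infty$. The resulting bound is $(1+2\eta)r+3\rho/\eta$. Its infimum over rational $\eta>0$ is $r+\sqrt{24r\rho}$.

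If this is less than 1, choose $\eta$ and $M$ accordingly, and choose the cap as in the proof of Theorem 1. The resulting entry is sufficient, so Lemma 1 applies. For the last assertion, note that $1-\varepsilon+\varepsilon\sqrt{1-\varepsilon}<1$. ∎

As in [1], let $\lambda_{i,j}$ and $\kappa_{i,j}$ be the genuine and malicious length per slot in the class of length $L_i$ and type $j$. Scanning probabilities $\alpha_{i,j}$ give the work rates
$$a_j(\alpha)=\sum_i\Big[(1-\alpha_{i,j})(\lambda_{i,j}+\kappa_{i,j})+\alpha_{i,j}\Big(\lambda_{i,j}+\frac{\lambda_{i,j}+\kappa_{i,j}}{L_i}\Big)\Big].$$

**Corollary 1.** *Suppose $\|a(\alpha)\|<1$ for some $\alpha$. BatchScan with the lightweight list is stable in both of the following settings.*

1. *Arrivals are i.i.d. across slots, with finite variance and rates $\lambda,\kappa$.*
2. *The genuine arrivals of each slot are independent of the past and have a fixed law with finite variance and rates $\lambda$. An adaptive attacker injects length at most $\kappa_{i,j}|U|+\sigma$ into each class in each interval $U$.*

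*Proof.* Each $a_j$ is affine in its own variables, so we may take $\alpha\in\{0,1\}^{I\times J}$. The corresponding plan has no changes. Finite variance, together with the attacker's budget in setting 2, gives $E\|R_\alpha([1,M])\|\le M\|a(\alpha)\|+O(\sqrt M)$. Apply Theorem 3 with $\rho=0$. ∎

### 5.3 Optimal rate of change

We use Pinsker's inequality $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$ and the standard bound
$$\mathrm{KL}(\mathrm{Ber}(x)\,\|\,\mathrm{Ber}(y))\le\frac{(x-y)^2}{y(1-y)}.\tag{8}$$

**Theorem 4.** *Fix any system with a job length $\ell\ge2$. For every sufficiently small $\varepsilon$ there is a $\sigma$ such that no algorithm is stable on $\mathcal A(\varepsilon,1000\varepsilon^2,\sigma)$.*

*Proof.* We use a single class, of length $\ell$ and type $j$. Choose a multiple $G$ of $\ell$ with $\sqrt G=(1+o(1))/(31\varepsilon)$ as $\varepsilon\to0$. Put
$$u=\|e_j\|,\qquad n=G/\ell,\qquad\delta=\frac{\ell}{6\sqrt G},\qquad D=\big\lfloor u(G-\sqrt G/20)\big\rfloor .$$
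For small $\varepsilon$ we have $\delta\le1/2$.

A *period* lasts $D$ slots, and $n$ jobs arrive in its first slot. Each period has an independent uniform sign $\zeta$. Given $\zeta$, its jobs are independently malicious with probability $(1+\zeta\delta)/\ell$, so $E[d_i\mid\zeta]=-\zeta\delta$. The plan scans the whole period when $\zeta=+1$ and scans nothing otherwise. Its expected work per period is $G-n\delta/2=G-\sqrt G/12$.

Fix an algorithm, a period and a time $t$ after the period. Let $Z\in[0,n]$ count the jobs of this period scanned by time $t$. Whether a job is scanned does not depend on its own label. The expected contribution of the period to $Y(t)$ is therefore
$$G-\frac\delta2\big(E[Z\mid\zeta=1]-E[Z\mid\zeta=-1]\big).$$
By (8), the two label distributions have divergence at most $16n\delta^2/\ell=4/9$. Their total variation distance is thus less than $1/2$. So the contribution is at least $G-n\delta/4=G-\sqrt G/24$. This holds whatever independent traffic arrives in other periods.

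We next make the traffic admissible on every sample path. Since $1/20+1/31<1/12$, for small $\varepsilon$ we have
$$u(G-\sqrt G/12)<(1-\varepsilon)D,\qquad u/D\le1000\varepsilon^2 .$$
Form groups of $m$ periods. Let $\mathcal E$ be the event that the plan's work on a group has norm at most $(1-\varepsilon)mD$. By the law of large numbers, $\Pr(\mathcal E)\to1$ as $m\to\infty$.

Draw the groups independently, each conditioned on $\mathcal E$. An interval consists of complete groups and at most two partial groups, and each period has at most one change. So this law belongs to $\mathcal A(\varepsilon,1000\varepsilon^2,2mD)$.

A period contributes at most $2G$ to $Y(t)$. Conditioning its group on $\mathcal E$ therefore changes its expected contribution by at most $2G(1-\Pr(\mathcal E))$. For large $m$, the contribution remains at least $G-\sqrt G/22$. By (1), at multiples $t$ of $mD$,
$$t+EQ(t)\ge\frac tD\,u\Big(G-\frac{\sqrt G}{22}\Big)\ge t\,\frac{G-\sqrt G/22}{G-\sqrt G/20}.$$
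The last fraction exceeds 1, so $EQ(t)$ is unbounded. ∎

## 6 Scanning Decisions on Arrival

An algorithm *decides on arrival* if it irrevocably marks or declines to mark each job in the job's arrival slot. Marked jobs are scanned before they are run, and unmarked jobs are never scanned. RobustMaxWork has this form. The marks may depend on all earlier observations, and they are part of the history seen by the source.

**Theorem 5.** *Consider one server that holds one job at a time, with all lengths equal to 2. There is an absolute constant $C$ with the following property. For every sufficiently small $\varepsilon$ there is a $\sigma$ such that no algorithm that decides on arrival is stable on $\mathcal A(\varepsilon,C\varepsilon^2/\ln(1/\varepsilon),\sigma)$.*

By Theorem 3, BatchScan is stable on these same patterns when $\varepsilon$ is small.

**Lemma 6.** *Let $n$ be sufficiently large. After any history, a source can generate $n$ jobs in consecutive slots, together with a plan $\alpha_1\le\dots\le\alpha_n$, so that the marks $s_i$ satisfy*
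$$E\sum_i(s_i-\alpha_i)d_i\ge\sqrt{n\ln n}/200 .$$

*Proof.* Start from $\alpha_0=0$. Before each job, the bit turns from 0 to 1 with probability $1/(4n)$, and it never turns back.

Let $\mathcal F_i$ be generated by the earlier history, all the algorithm's coins, and the labels of the marked jobs among $1,\dots,i-1$. Then $s_i$ is $\mathcal F_i$-measurable. Put
$$\beta_i=\Pr(\alpha_i=1\mid\mathcal F_i),\qquad\beta_i^+=\Pr(\alpha_i=1\mid\mathcal F_{i+1}),\qquad\beta_0^+=0 .$$
Thus $\beta_i=\beta_{i-1}^++(1-\beta_{i-1}^+)/(4n)$. The source computes these values from past marks and labels by Bayes' rule.

Let $a=\sqrt{(\ln n)/n}$. Put $\delta_i=\min\{1/4,\ a/(4\beta_i)\}$ if $\beta_i<1/2$, and $\delta_i=0$ otherwise. Job $i$ is malicious with probability $1/2+\delta_i(2\alpha_i-1)$. Then
$$r_i:=E[(s_i-\alpha_i)d_i\mid\mathcal F_i]=2\delta_i\big(s_i(1-\beta_i)+(1-s_i)\beta_i\big).$$
Hence $r_i\ge s_i\delta_i$ always, and $r_i\ge a/2$ when $a\le\beta_i<1/2$.

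Let $H$ be binary entropy in nats, and put $I_i=E[H(\beta_i)-H(\beta_i^+)\mid\mathcal F_i]$. This is zero if $s_i=0$. Otherwise it is the conditional mutual information between $\alpha_i$ and the label of job $i$. Mutual information is at most the average divergence from any fixed distribution. Using the label distribution for $\alpha_i=0$, together with (8) and $\beta_i\delta_i\le a/4$, we obtain
$$I_i\le\tfrac{64}{3}s_i\beta_i\delta_i^2\le\tfrac{16}{3}a\,s_i\delta_i\le\tfrac{16}{3}a\,r_i.\tag{9}$$

Since $E\beta_i\le1/4$, we have $\Pr(\beta_i<1/2)\ge1/2$. If $\sum_i\Pr(a\le\beta_i<1/2)\ge n/4$, then $\sum_iEr_i\ge an/8$, and we are done. Otherwise $\sum_i\Pr(\beta_i<a)\ge n/4$. Telescoping gives
$$\sum_iEI_i\ge\sum_iE\big[H(\beta_i)-H(\beta_{i-1}^+)\big]-\ln2 .$$
By concavity, each bracket is at least $-1/(4n)$. When $\beta_i<a$, it is at least
$$\frac{1-a}{4n}\ln\frac{1-a}{a}=(1-o(1))\frac{\ln n}{8n}.$$
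Thus $\sum_iEI_i\ge(1-o(1))(\ln n)/32$. By (9), $\sum_iEr_i\ge(3/512-o(1))\sqrt{n\ln n}$, which suffices. ∎

*Proof of Theorem 5.* Take $n=\lfloor10^{-6}\varepsilon^{-2}\ln(1/\varepsilon)\rfloor$, with $\varepsilon\le1/4$. The source works in periods. In each period it applies Lemma 6, and then it pauses until the period has lasted $\lceil R/(1-\varepsilon)\rceil$ slots. Here $R\in[n,3n]$ is the plan's work on the period. Each period has at most two changes, so the source follows $\mathcal A(\varepsilon,2/n,6n)$.

A period lasts at most $R+4\varepsilon n+1\le4n+1$ slots. Given the earlier history, the work to which the algorithm commits exceeds the period's length in expectation by at least
$$\sqrt{n\ln n}/200-4\varepsilon n-1 .$$
For small $\varepsilon$ this is at least 1, because $\sqrt2\cdot10^{-3}/200>4\cdot10^{-6}$.

Sum over the periods begun by time $t$. There are at least $t/(4n+1)$ of them, and whether a period begins by time $t$ is determined before it starts. Their expected total work is therefore at least $t+t/(4n+1)$.

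Of this work, at most $t$ has been performed and at most $3n$ has not yet arrived. The rest is at most $2Q(t)$, since each job present has remaining length at least 1 and needs at most one scan. Hence $2EQ(t)\ge t/(4n+1)-3n$. ∎

## 7 Conclusions, Extensions and Open Problems

### 7.1 Capacity and delay

Theorems 1 and 2 settle stability for every pattern whose load differs from 1. As in the analysis of [1], the boundary is not covered. Our queue bound depends on the position and size of a sufficient entry. It may be enormous for the complete list, for which we make no claim of efficiency. Obtaining optimal delay, and closing the gap between the constants $1/24$ and $1000$, are open problems.

### 7.2 Scans that miss

Suppose that a scan may miss a malicious job, and that repeating the scan gives the same answer. A missed job behaves exactly like a genuine one. Our results then apply with the scanner's answer as the hidden label, and the miss probability need not be known. We have not treated independent repeated scans.

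### 7.3 Decentralized scheduling

BatchScan needs a central queue, and Theorem 5 shows that postponing scanning decisions can be essential. It is open whether Theorem 1 can be matched when jobs are routed to servers on arrival and only the scanning decisions are postponed.
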